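# UNCONSTRAINED MINIMIZATION BY INTERPOLATION: A SHORT PROOF AND A CORRECTION OF THE RATE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interpolation algorithm matches a function and its derivatives of order less than $s$ at the last $m+1$ iterates, and moves to a stationary point of the interpolant. Barzilai's theorem assumes $s(m+1)\ge3$, bounded error coefficients and small initial errors. It asserts convergence with R-rate, Q-rate and (when it exists) C-rate at least the positive root $p$ of an indicial equation.

We prove the assertions on convergence, the R-rate and the C-rate by Rolle's theorem and one induction, under weaker smoothness and boundedness assumptions.

The assertion on the Q-rate is false as stated: we give an infinitely differentiable example with $p=2$ and Q-rate one. We prove that the Q-rate is exactly $p$ if our error coefficient is also bounded away from zero.

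## KEY WORDS

Unconstrained minimization, Hermite interpolation, Convergence rates, Rolle's theorem.

## 1. Introduction

Newton's method seeks a stationary point of $f:R^n\to R$ by means of a model fitted at the current iterate. An interpolation algorithm fits its model at several iterates, and the model need not be a polynomial.

Barzilai [1] analyzes such algorithms by restricting the function and the model to a curve through the iterates and the solution. Assuming that the coefficients in the resulting error relation are bounded, he obtains a local rate which depends only on the numbers of points and derivatives used.

His proof differentiates the interpolation remainder by an extension of a theorem of Ralston [9]. It then establishes superlinear convergence, appealing to Brent [3] when only function values are used, in order to isolate a dominant term. The rate is finally taken from Tamir's analysis [11,12] of a perturbed difference equation.

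We keep the curve and dispense with these three steps. Two observations make this possible.

First, the parameter of the curve is the distance to the solution, so all the interpolation nodes lie on one side of the solution. Rolle's theorem then gives the derivative of the error directly.

Second, no dominant term is needed. If the past errors are bounded by a sequence of the form $cq^{p^i}$, every term of the error relation obeys the next bound. Convergence and its rate follow together.

This proof is given in Section 2. It covers the theorem of [1] except for its unconditional claim about the Q-rate. In Section 3 we show that this claim is false, and prove a corrected version. Section 2 does not depend on Section 3.

## 2. Convergence of the Interpolation Algorithm

Fix integers $s\ge1$ and $m\ge0$ with $r=s(m+1)\ge3$, as in [1], and let $\nabla f(x^*)=0$. The algorithm starts from $x_0,\dots,x_m$. At step $i\ge m$ it finds a function $T_i$ and a point $x_{i+1}$ such that

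$$T_i^{(k)}(x_{i-j})=f^{(k)}(x_{i-j})\quad(0\le j\le m,\ 0\le k<s),\qquad \nabla T_i(x_{i+1})=0. \tag{1}$$

We assume that these equations have solutions and that the $m+1$ interpolation points of each step are distinct. Put $t_i=\|x_i-x^*\|$, in any fixed norm. A run which reaches $x^*$ is regarded as finished, so we take all $t_i>0$.

Rates are understood in the sense of Ortega and Rheinboldt [7, Ch. 9]; see also Potra [8]. For $t_i\to0$, the Q-rate and the R-rate are respectively

$$\liminf_{i\to\infty}\frac{\log t_{i+1}}{\log t_i}\qquad\text{and}\qquad\liminf_{i\to\infty}|\log t_i|^{1/i},$$

a value below one being replaced by one. The C-rate is $\rho$ if $t_{i+1}/t_i^\rho$ has a finite nonzero limit.

Let $p$ be the positive root of the indicial equation

$$p^{m+1}=(s-1)p^m+s\sum_{j=0}^{m-1}p^j. \tag{2}$$

After division by $p^{m+1}$, the right side is strictly decreasing in $p>0$, equals $r-1>1$ at $p=1$, and tends to zero. Hence the root exists, is unique, and exceeds one.

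We use the construction of [1]. For each step we assume given a curve $\psi_i$ on $J_i=[0,\max(t_{i+1},\dots,t_{i-m})]$ with

$$\psi_i(0)=x^*,\qquad\psi_i(t_{i-j})=x_{i-j}\quad(-1\le j\le m).$$

Put $\phi_i=f\circ\psi_i$ and $\theta_i=T_i\circ\psi_i$. We assume that $f$, $T_i$ and $\psi_i$ are $\max(1,s-1)$ times differentiable, so that the chain rule applies to (1), and that $\phi_i,\theta_i\in C^r(J_i)$. (The assumption in [1] is $C^{r+1}$.)

Fix $i$ and let $g=\phi_i-\theta_i$. By (1), $g$ has a zero of multiplicity at least $s$ at each of the distinct nodes $t_i,\dots,t_{i-m}$. Since $\phi_i'(0)=\theta_i'(t_{i+1})=0$, the mean value theorem gives

$$g'(0)=\theta_i'(t_{i+1})-\theta_i'(0)=t_{i+1}\theta_i''(\zeta_i),\qquad 0<\zeta_i<t_{i+1}. \tag{3}$$

We assume $\theta_i''(\zeta_i)\ne0$, as is needed for the coefficients of [1] to be defined. This completes our standing assumptions.

**The error relation.** Put

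$$w(t)=\prod_{j=0}^m(t-t_{i-j})^s,\qquad P_i=\prod_{j=0}^m t_{i-j}^s,\qquad S_i=\sum_{k=0}^m\frac{P_i}{t_{i-k}}.$$

Then $w'(0)=(-1)^{r-1}sS_i\neq0$, so we can choose $\lambda$ such that $G=g-\lambda w$ satisfies $G'(0)=0$.

Counting multiplicities, $G$ has at least $r$ positive zeros. By Rolle's theorem $G'$ has at least $r-1$ positive zeros, and it also vanishes at $0$. Repeated use of Rolle's theorem now gives $\xi_i\in J_i$ with $G^{(r)}(\xi_i)=0$, that is, $\lambda=g^{(r)}(\xi_i)/r!$. Substituting $g'(0)=\lambda w'(0)$ in (3), we obtain

**Lemma.** *Under the standing assumptions,*

$$t_{i+1}=L_iS_i,\qquad\text{where}\quad L_i=(-1)^{r-1}s\,\frac{\phi_i^{(r)}(\xi_i)-\theta_i^{(r)}(\xi_i)}{r!\,\theta_i''(\zeta_i)}. \tag{4}$$

*In particular, $L_i>0$.* □

Our boundedness hypothesis is that, for some $K,\delta>0$,

$$L_i\le K\quad\text{at every step with } t_i,\dots,t_{i-m}\le\delta. \tag{H}$$

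By (4), it holds if $|\phi_i^{(r)}-\theta_i^{(r)}|$ and $1/|\theta_i''|$ are bounded on $J_i$ uniformly in $i$.

It also follows from the hypothesis of [1]. Write $g=hw$ near $0$. Up to constant factors, the sequences assumed bounded in [1] are

$$M_i=\frac{(-1)^{r-1}s\,h(0)}{\theta_i''(\zeta_i)},\qquad N_i=\frac{(-1)^rh'(0)}{\theta_i''(\zeta_i)}.$$

(There $h(0)$ and $h'(0)$ appear as $g^{(r)}(\xi)/r!$ and $g^{(r+1)}(\eta)/(r+1)!$, with $\xi,\eta\in J_i$. The bound on $N_i$ is imposed in the text following Lemma 1 of [1].) By (3) and the product rule, $t_{i+1}=M_iS_i+N_iP_i$. Since $P_i\le t_iS_i$,

$$|L_i-M_i|\le|N_i|\,t_i. \tag{5}$$

Thus bounded $M_i$ and $N_i$ give (H) with $\delta=1$.

**The induction.** Assume (H), put

$$c=\min\left\{\delta,\ \big((m+1)K\big)^{-1/(r-2)}\right\}, \tag{6}$$

and suppose that $t_0,\dots,t_m<c$. Choose $q\in(0,1)$ so close to one that

$$t_i\le c\,q^{p^i} \tag{7}$$

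for $0\le i\le m$.

Suppose (7) holds up to an index $i\ge m$. Each term $P_i/t_{i-k}$ of $S_i$ is a monomial of degree $r-1$ in $t_i,\dots,t_{i-m}$, with nonnegative exponents. It is therefore at most $c^{r-1}q^{e_k}$, where by (2)

$$e_k=s\sum_{j=0}^m p^{i-j}-p^{i-k}=p^{i+1}+(p^i-p^{i-k})\ge p^{i+1}. \tag{8}$$

Hence, by (4), (H) and (6),

$$t_{i+1}\le(m+1)Kc^{r-1}q^{p^{i+1}}\le c\,q^{p^{i+1}}.$$

So (7) holds for all $i$. It shows that $t_i\to0$ and that $\liminf|\log t_i|^{1/i}\ge p$.

If the ratios $\log t_{i+1}/\log t_i$ have a limit, the roots $|\log t_i|^{1/i}$ have the same limit, which is therefore at least $p$. If the C-rate $\rho$ exists, then $\log t_{i+1}=\rho\log t_i+O(1)$, so the ratios do have a limit, namely $\rho$. We have proved

**Theorem.** *Let the standing assumptions and (H) hold; for (H) it suffices that $\{M_i\}$ and $\{N_i\}$ be bounded. If the initial errors are less than the constant $c$ of (6), then (7) holds for all $i$ with some $q\in(0,1)$, and $x_i\to x^*$ with R-rate at least $p$. The C-rate, when it exists, is at least $p$. The Q-rate is at least $p$ whenever $\log t_{i+1}/\log t_i$ has a limit.* □

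**Corollary.** *For all interpolating functions satisfying these hypotheses, the guaranteed R-rate is the same number $p$, determined by $s$ and $m$.* □

**Remark.** Like the boundedness hypothesis of [1], (H) is a real restriction. The curve changes from step to step, and smoothness of each curve does not by itself give uniform bounds. Indeed, $L_i=t_{i+1}/S_i$ cannot be altered by choosing another curve. We do not claim that any particular method satisfies (H) when $n>1$.

## 3. The Q-Rate

For $m=0$, relation (4) reads $t_{i+1}=L_it_i^p$, so the hypotheses of the Theorem give Q-rate at least $p$. With memory, an exceptionally good step may be followed by one which gains comparatively little.

**A counterexample.** Take $n=1$, $s=2$, $m=1$, so that $p=2$, and interpolate by polynomials of degree at most three. Define

$$a_2=\tfrac12,\qquad b_k=a_k^{k^2},\qquad a_{k+1}=a_k^{k^2+k}\qquad(k\ge2).$$

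The sequence $a_2,b_2,a_3,b_3,\dots$ decreases, and the ratios of successive terms tend to zero. Its Q-rate is one, since $\log a_{k+1}/\log b_k=1+1/k$. We construct $f$ so that the algorithm generates a tail of this sequence.

For $a\ne b$ put $\tau=(x-b)/(a-b)$. The polynomial

$$H(x)=au(3\tau^2-2\tau^3)+(a-b)v(\tau^3-\tau^2)$$

satisfies $H(a)=au$, $H'(a)=v$ and $H(b)=H'(b)=0$. A point $x\ne b$ is stationary for $x^2/2+H(x)$ exactly when

$$6(1-\tau)\frac{a}{a-b}\,u+(3\tau-2)\,v=-\frac{x}{\tau}. \tag{9}$$

We impose (9) on $(u,v)=(u_k,v_k)$ for two triples, and let $k\to\infty$.

- For $(a,b,x)=(a_k,b_{k-1},b_k)$ we have $\tau\to1$ and $a/(a-b)\to0$. The coefficients in (9) tend to $(0,1)$, and the right side is $O(a_k^{k^2})$.
- For $(a,b,x)=(a_k,b_k,a_{k+1})$ we have $\tau\sim-b_k/a_k\to0$ and $a/(a-b)\to1$. The coefficients tend to $(6,-2)$, and the right side is $O(a_k^{k+1})$.

The limiting matrix is nonsingular. For large $k$ the two equations therefore have a solution, and $u_k,v_k=O(a_k^{k+1})$.

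Let $\chi\in C^\infty(R)$ vanish outside $[1/2,3/2]$ and equal one near $1$. For a large $k_0$ set

$$f(x)=\frac{x^2}{2}+\sum_{k\ge k_0}\big(a_ku_k+v_k(x-a_k)\big)\,\chi(x/a_k).$$

The supports of the terms are disjoint and contain none of the points $b_j$. For each fixed $j$, the $j$-th derivative of the $k$-th term is $O(a_k^{k+2-j})$, uniformly in $x$. Thus the series converges uniformly together with all its derivatives, and these all vanish at $0$. For $k_0$ large we have $f''\ge1/2$ on $R$, and the minimizer is $x^*=0$.

Let $b$ be $b_{k-1}$ or $b_k$. The interpolant of $f$ at $a_k$ and $b$ is $T=x^2/2+H$, with $(a,u,v)=(a_k,u_k,v_k)$. By (9), the next term of our sequence is a stationary point of $T$.

On $[0,\max(a_k,b)]$ the quantities $\tau$ and $a_k/(a_k-b)$ are uniformly bounded, and $|a_k-b|\ge a_k/2$. Hence $T''=1+O(a_k^k)$ there. For $k_0$ large, the stationary point is thus the unique local minimizer of $T$, and every tail of $a_{k_0},b_{k_0},a_{k_0+1},\dots$ is a run of the algorithm.

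Finally take $\psi_i(t)=t$. Then $\theta_i''\to1$, while $g^{(4)}=f^{(4)}\to0$ and $g^{(5)}=f^{(5)}\to0$, uniformly on $J_i$. This gives

**Proposition 1.** *There is a strongly convex $f\in C^\infty(R)$ for which two-point cubic interpolation $(p=2)$ has runs of Q-rate one with arbitrarily small initial errors. These runs satisfy the standing assumptions, and their coefficients $L_i$, $M_i$, $N_i$ are uniformly bounded and tend to zero.* □

**The corrected statement.** We now show that the Q-rate can fall below $p$ only if the errors are eventually smaller than $\sigma^{p^i}$ for every $\sigma>0$. Assume the hypotheses of the Theorem, and put

$$y_i=\log(c/t_i)>0,\qquad z_i=y_i/p^i,\qquad\mu_l=\min(z_l,\dots,z_{l-m}).$$

Bounding $S_i$ by $m+1$ times its largest term, we get from (4), (H) and (6)

$$y_{i+1}\ge\min_{0\le k\le m}\Big\{s\sum_{j=0}^m y_{i-j}-y_{i-k}\Big\}.$$

Fix $l\ge m$ and let $d_i=y_i-\mu_lp^i$. By (8),

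$$d_{i+1}\ge\min_{0\le k\le m}\Big\{s\sum_{j=0}^m d_{i-j}-d_{i-k}+\mu_l(p^i-p^{i-k})\Big\}. \tag{10}$$

Since $d_{l-m},\dots,d_l$ are nonnegative, so are all later $d_i$. Thus $\mu_l$ is nondecreasing in $l$, with a limit $\mu\in(0,\infty]$.

Put $D=\min\{d_l,\ \mu_l(p-1)p^l\}$. We claim that $d_i\ge D$ for all $i\ge l+2$. If $s\ge2$, this is clear, since (10) gives $d_{i+1}\ge d_i$ for $i\ge l$. If $s=1$, then $m\ge2$, and (10) gives

$$d_{i+1}\ge\min\{d_{i-1}+d_{i-2},\ D\}\qquad(i\ge l+1).$$

The bound $d_j\ge D$ then passes from any index $j\ge l$ to $j+2$ and $j+3$. It holds at $j=l$, and the claim follows.

Applying the claim at the indices $l+2,\dots,l+m+2$, we find

$$\mu\ge\mu_{l+m+2}\ge\mu_l+p^{-m-2}\min\{z_l-\mu_l,\ \mu_l(p-1)\}.$$

If $\mu<\infty$, this forces $z_l-\mu_l\to0$, because $\mu_l(p-1)\ge\mu_m(p-1)>0$. If $\mu=\infty$, then $z_l\ge\mu_l\to\infty$. In both cases $z_l\to\mu$, so $t_i^{1/p^i}\to q_*=e^{-\mu}\in[0,1)$. When $q_*>0$ we have $\log t_i\sim p^i\log q_*$, and hence $\log t_{i+1}/\log t_i\to p$.

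Suppose now that $L_i\ge\kappa>0$ for all $i$. Let $\gamma=\kappa^{-1/(r-2)}$, and choose $\sigma>0$ with $t_i\ge\gamma\sigma^{p^i}$ for $i\le m$. Keeping only the term $k=0$ of $S_i$, we get by induction

$$t_{i+1}\ge\kappa\gamma^{r-1}\sigma^{p^{i+1}}=\gamma\sigma^{p^{i+1}}.$$

Therefore $q_*\ge\sigma>0$. By (5) and the positivity of $L_i$, such a $\kappa$ exists if $\{N_i\}$ is bounded and $\liminf|M_i|>0$. We have proved

**Proposition 2.** *Under the hypotheses of the Theorem, $t_i^{1/p^i}$ tends to a limit $q_*\in[0,1)$. If $q_*>0$, the Q-rate, the R-rate and (when it exists) the C-rate all equal $p$. This is the case if $\inf L_i>0$, and in particular if $\{N_i\}$ is bounded and $M_i\to M\ne0$.* □

## Summary and Conclusion

Under (H) and for small initial errors, convergence and the bounds on the R- and C-rates follow from the identity (4) and the induction (7). The argument is the same for all $s$ and $m$ with $r\ge3$. It uses one derivative less than [1], and needs no differentiation of an intermediate-value remainder, no preliminary proof of superlinear convergence, and no information about the other roots of (2).

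The framework and the reduction to a curve are due to Barzilai [1]. The one-dimensional theory is developed by Brent [3], Tamir [11,12], and Barzilai and Ben-Tal [2]. Cassel [4] arrives at the same exponents for related univariate methods by leading-term expansions. Our comparison and correction refer to the December 1980 text of [1]; we have not examined the proofs in its later revision or in [2].

The tools we use are classical. The proof of the Lemma is the standard argument for the remainder in numerical differentiation at a point outside the interval of the nodes (see Steffensen [10]). Bounding a multistep recurrence by $cq^{p^i}$ is a standard route to R-rates (see [7, Ch. 9] and [8]). What we add is the observation that the first applies automatically to Barzilai's parametrization, and that the second applies to the whole sum $S_i$, so that the errors never have to be ordered.

It is also well known that an R-rate bound does not determine the Q-rate; see Potra [8] and, for the secant method, Tan, Ye, Zhang and Zhao [13]. Proposition 1 shows that the gap actually occurs under the hypotheses of [1]. Liu, Li and Wen [6] likewise realize a prescribed sequence by a flat smooth perturbation, to obtain Q-rate one for BFGS. The limit argument in Proposition 2 is in the spirit of Copson's theorem [5] on sequences bounded by averages of their predecessors.

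## REFERENCES

[1] Barzilai, J., "Unconstrained Minimization by Interpolation: Rates of Convergence," Research Report CCS 389, Center for Cybernetic Studies, The University of Texas at Austin, December 1980. A later version is Research Report CCS 411, August 1981.

[2] Barzilai, J., and Ben-Tal, A., "Nonpolynomial and Inverse Interpolation for Line Search: Synthesis and Convergence Rates," SIAM J. Numer. Anal. 19 (1982) 1263–1277.

[3] Brent, R.P., *Algorithms for Minimization without Derivatives*, Prentice-Hall, Englewood Cliffs, N.J., 1973.

[4] Cassel, S., "Self-Accelerating Root Search and Optimisation Methods Based on Rational Interpolation," arXiv:2008.04338, 2020.

[5] Copson, E.T., "On a Generalisation of Monotonic Sequences," Proc. Edinburgh Math. Soc. 17 (1970) 159–164.

[6] Liu, B., Li, C., and Wen, Z., "The Minimum Q-Order of BFGS with Exact Line Search Is One," arXiv:2609.00596, 2026.

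[7] Ortega, J.M., and Rheinboldt, W.C., *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[8] Potra, F.A., "On Q-Order and R-Order of Convergence," J. Optim. Theory Appl. 63 (1989) 415–431.

[9] Ralston, A., "On Differentiating Error Terms," Amer. Math. Monthly 70 (1963) 187–188.

[10] Steffensen, J.F., *Interpolation*, Williams and Wilkins, Baltimore, 1927.

[11] Tamir, A., "A One-Dimensional Search Based on Interpolating Polynomials Using Function Values Only," Management Science 22 (1976) 576–586.

[12] Tamir, A., "Rates of Convergence of a One-Dimensional Search Based on Interpolating Polynomials," J. Optim. Theory Appl. 27 (1979) 187–203.

[13] Tan, Y., Ye, C., Zhang, Q., and Zhao, S., "On Convergence of the Secant Method," arXiv:2510.13228, 2025.
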